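\documentclass[letterpaper,11pt]{article}
\usepackage[in]{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\newtheorem*{definition*}{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\CD}{\mathtt{CD}}
\newcommand{\LD}{\mathtt{LD}}

\title{Cliques Almost Attain the Fractional Bound:\\ A Converse to Tuza's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alon, Moran, Schefler and Yehudayoff showed that cliques in the contradiction graph govern approximate private learning, and that fractional cliques govern pure private learning. They obtain cliques from decision trees and bound them using random hypotheses. For datasets with $a$ positive and $b\ge a$ negative examples, these two methods place the largest clique between $\binom{a+b}{a}$ and $(a+b)^{a+b}/(a^ab^b)$. The bounds differ by a factor of order $\sqrt a$. Closing this gap is the problem of \emph{weakly cross-intersecting set pairs}, introduced by Tuza in 1987, and the known constructions improve the lower bound only by a constant factor.

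We prove that the upper bound is tight up to a factor of $(\log a)^{O(\log\log a)}$. More generally, the probabilistic inequality behind it has a converse: any list of dataset sizes that satisfies it with a subpolynomial margin is realized by a clique. It follows that for the class of $d$-sparse concepts, the clique and fractional clique numbers agree up to a factor of $d^{o(1)}$, and that cliques can exceed the Sauer--Shelah--Perles bound by a factor of $d^{1/2-o(1)}$. The construction extends to any fixed number of labels. It rests on a coloring of a sliding puzzle with repeated tiles.
\end{abstract}

\section{Introduction}

Two labeled datasets \emph{contradict} each other if some point receives different labels in them. Alon, Moran, Schefler and Yehudayoff~\cite{AMSY} studied the graph $G_m(\cH)$ that this relation defines on the size-$m$ datasets realizable by a class $\cH$. They proved that polynomial growth of its clique number $\omega_m$ is equivalent to learnability under approximate differential privacy. The same condition on its fractional clique number $\omega_m^\star$ is equivalent to learnability under pure differential privacy. Campbell, Ibaibarriaga and Reyzin~\cite{CIR} later showed that these graphs even determine the Littlestone dimension exactly.

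Two elementary tools underlie this theory. The first produces cliques: distinct branches of a decision tree contradict each other. The second limits them: a random hypothesis is consistent with at most one member of a clique. Since the second tool bounds fractional cliques equally well, one is led to ask:
\begin{center}
\emph{Are cliques essentially as small as decision trees, or can they reach the fractional bound?}
\end{center}

This question is already unresolved when the only constraint on a dataset is how many examples of each label it has. Write a dataset as a pair $(A,B)$ of disjoint sets, its positive and its negative points. A clique is then a family of pairs in which, for all $i\ne j$,
\[
A_i\cap B_j\neq\emptyset\quad\text{or}\quad A_j\cap B_i\ne\emptyset .
\]
Let $g(a,b)$ be the largest size of such a family with $|A_i|=a$ and $|B_i|=b$ for all $i$. If both intersections must be nonempty, the maximum is $\binom{a+b}{a}$ by Bollob\'as's theorem~\cite{Bol}. The same holds if $A_i\cap B_j\ne\emptyset$ is required for all $i<j$~\cite{Fra}, a condition that covers decision trees. Tuza~\cite{Tuza} introduced the weaker condition above and proved the upper bound in
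\begin{equation}\label{eq:known}
\binom{a+b}{a}\;\le\; g(a,b)\;\le\;\frac{(a+b)^{a+b}}{a^ab^b}.
\end{equation}
The two sides differ by a factor of $\Theta(\sqrt{\min\{a,b\}})$. Kir\'aly, Nagy, P\'alv\"olgyi and Visontai~\cite{KNPV} used lattice paths to construct families of size $(2-o(1))\binom{a+b}{a}$, and showed that Tuza's bound is optimal for the fractional relaxation. They asked whether the factor $2$ can be exceeded and whether $g(a,a)=o(4^a)$. Wagner~\cite{Wag} found by computer a small example that exceeds it. To our knowledge, it has remained open whether $g(a,b)/\binom{a+b}{a}$ is bounded.

\paragraph{Our Contribution.}
We show that the truth lies at the fractional end of~\eqref{eq:known}, up to a subpolynomial factor. The argument works for any fixed number of labels.

\begin{tcolorbox}[colback=white,arc=0mm,boxrule=0.5pt]
\begin{definition*}[Cliques of a Given Type]
A dataset with labels in $\{1,\dots,k\}$ has \emph{type} $\ba=(a_1,\dots,a_k)$ if its points are distinct and exactly $a_i$ of them have label $i$. We denote by $g(\ba)$ the largest number of pairwise contradicting datasets of type $\ba$ over an infinite domain.
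\end{definition*}
\end{tcolorbox}

\begin{enumerate}
\item We determine $g(\ba)$ up to a subpolynomial factor for every fixed $k$. In particular,
\[
g(a,b)=a^{1/2-o(1)}\binom{a+b}{a}\ \text{ for all } b\ge a,
\qquad\text{and}\qquad g(a,a)=\frac{4^a}{a^{o(1)}} .
\]
\item For two labels we prove a converse to the inequality from which Tuza's bound is derived. It describes, up to a subpolynomial factor, which \emph{lists} of types can occur in a clique.
\item For the class of concepts with at most $d$ positive points, and $m\ge 3d$, we deduce:
\begin{itemize}
\item[(i)] $\omega_m^\star/\omega_m\le d^{o(1)}$.
\item[(ii)] $\omega_m$ exceeds the number of realizable branches of every depth-$m$ decision tree by a factor of at least $d^{1/2-o(1)}$.
\end{itemize}
\end{enumerate}

These are results about the combinatorics of the contradiction graph. They do not change the order of any known private sample complexity. We also do not settle the question of~\cite{AMSY} whether the clique dimension is linear in the Littlestone dimension, or decide whether $g(a,a)=o(4^a)$.

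\paragraph{Organization.}
Section~\ref{sec:main} states the results and outlines their proofs, and Section~\ref{sec:prelim} collects notation and standard estimates. The proofs are in Sections~\ref{sec:puzzle}--\ref{sec:converse}, with routine calculations placed in Appendix~\ref{app:proofs}. Section~\ref{sec:future} lists open questions.

\section{Main Results}\label{sec:main}

Throughout, $\log$ denotes the logarithm in base $2$, and $0^0=1$.

\subsection{Cliques of a Given Type}

For a type $\ba$ with positive entries and size $m=\sum_i a_i$, put
\[
M(\ba)=\frac{m!}{a_1!\cdots a_k!},\qquad U(\ba)=\frac{m^m}{a_1^{a_1}\cdots a_k^{a_k}} .
\]
The labelings of type $\ba$ of a fixed set of $m$ points form a clique of size $M(\ba)$. The upper bound comes from the following observation, whose short proof we recall in Section~\ref{sec:prelim}.

\begin{lemma}[Tuza's Inequality, cf.~\cite{Tuza}]\label{l:tuza}
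Let $q$ be a distribution over the labels, and let $a_i(S)$ be the number of points with label $i$ in $S$. Every clique $\mathcal C$ satisfies
\[
\sum_{S\in\mathcal C}\ \prod_{i=1}^k q_i^{a_i(S)}\le 1 .
\]
In particular, $g(\ba)\le U(\ba)$.
\end{lemma}

\begin{theorem}[Cliques of a Given Type]\label{thm:main}
For every $k\ge2$ there is a constant $C_k>0$ such that every type with $1\le a_1\le\dots\le a_k$ satisfies
\[
g(\ba)\;\ge\; U(\ba)\cdot 2^{-C_k(\log\log(a_{k-1}+3))^2}.
\]
A clique of this size exists on a domain of at most $2m$ points.
\end{theorem}

For fixed $k$, the ratio $U(\ba)/M(\ba)$ has order $\sqrt{a_1\cdots a_{k-1}}$ (Lemma~\ref{l:atoms}). The case $k=2$ therefore gives the following.

\begin{corollary}[Weakly Cross-Intersecting Set Pairs]\label{cor:pairs}
As $a\to\infty$, uniformly in $b\ge a$,
\[
\frac{\sqrt a}{(\log a)^{O(\log\log a)}}\;\le\;\frac{g(a,b)}{\binom{a+b}{a}}\;\le\; O(\sqrt a).
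\]
\end{corollary}

Let $\cH_d$ be the class of all concepts with at most $d$ positive points over a countably infinite domain. Its VC and Littlestone dimensions both equal $d$. It is the standard extremal example for the Sauer--Shelah--Perles lemma~\cite{Sauer}, and a decision tree of depth $m$ has at most $\binom{m}{\le d}$ branches that it realizes.

\begin{corollary}[Sparse Concepts]\label{cor:sparse}
For $m\ge 2d\ge2$, the graph $G_m(\cH_d)$ satisfies
\[
\omega^\star_m=U(d,m-d)\qquad\text{and}\qquad \omega_m\ge\omega_m^\star\cdot 2^{-C_2(\log\log(d+3))^2}.
\]
If $m\ge3d$, then $\omega_m= d^{1/2-o(1)}\binom{m}{\le d}$ as $d\to\infty$.
\end{corollary}

Allowing more labels has a further consequence. When each of $n$ labels is used once, $g(1,\dots,1)$ is the maximum number of pairwise $K_n$-different permutations, studied by K\"orner, Malvenuto and Simonyi~\cite{KMS}. They proved the lower bound $(n+1)!/2$, which turns out to be far from optimal.

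\begin{corollary}[Graph-Different Permutations]\label{cor:perm}
With $n$ labels, the ratio $g(1,\dots,1)/n!$ grows faster than every polynomial in $n$.
\end{corollary}

Corollaries~\ref{cor:sparse} and~\ref{cor:perm} are derived in Appendix~\ref{app:proofs}.

\subsubsection{Theorem~\ref{thm:main}: Technical Overview}

Take two labels and $a=b$. We need about $\sqrt a$ times as many datasets as a single set of $m$ points can carry.

Divide a set of slightly more than $m$ points into $n$ equal blocks. Let each dataset omit one block, its \emph{hole}. Summarize a dataset by a word of length $n$ that has a blank at the hole and, at every other position, the number of positive examples in that block. Suppose that two datasets with different holes do not contradict each other. They agree on the $n-2$ blocks they share, and they have the same total number of positive examples. Their two remaining blocks must then have equal counts. So the second word arises from the first by moving one letter into the blank, as in a sliding puzzle.

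If all letters are distinct, such a move changes the sign of a permutation. This is the classical invariant of the 15-puzzle~\cite{JS}, and it is also the source of the bound $(n+1)!/2$ in~\cite{KMS}. Keeping the more common sign would gain a factor of $n/2$. There are two obstacles.

The first is that counts repeat, and then parity alone fails. In Lemma~\ref{l:puzzle} we show that if no letter occurs more than $D$ times, then $O(D^2\log n)$ colors suffice to detect every move.

The second is that a block count typically takes about $\sqrt{m/n}$ values. Keeping $D$ small thus restricts $n$ to about $m^{1/3}$. To go further we use several regions with rapidly shrinking blocks, and omit one block from each. Consider the coarsest region in which two compatible datasets have different holes. The holes in finer regions have little effect on the total, so the two relevant counts are nearly equal. After rounding the counts we again see a move of the puzzle. The number of blocks in a region is the ratio between the standard deviation of its blocks and that of the next region's blocks. The product of these numbers telescopes to $\Omega(\sqrt a)$. There is room for the standard deviations to fall doubly exponentially, so $O(\log\log a)$ regions suffice. Each costs a polylogarithmic number of colors.

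\subsection{Cliques of Mixed Types}

For two labels, Lemma~\ref{l:tuza} resembles Kraft's inequality for prefix codes. Kraft's inequality has a converse, and our second theorem provides one here.

\begin{theorem}[Converse to Tuza's Inequality]\label{thm:converse}
There is an absolute constant $C$ with the following property. Let $m\ge1$, let $(a_1,b_1),\dots,(a_N,b_N)$ be pairs of nonnegative integers with $a_i+b_i\le m$, and put
\[
\rho=\max_{q\in[0,1]}\ \sum_{i=1}^N q^{a_i}(1-q)^{b_i}.
\]
\begin{enumerate}
\item If there is a clique $S_1,\dots,S_N$ in which $S_i$ has type $(a_i,b_i)$, then $\rho\le1$.
\item If $\rho\le 2^{-C(\log\log(m+3))^2}$, then there is such a clique.
\end{enumerate}
\end{theorem}

The first item is Lemma~\ref{l:tuza}. In the language of~\cite{AMSY}, the second says that fractional colorings by independently labeled points are essentially the only obstruction to a clique with prescribed types.

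\subsubsection{Theorem~\ref{thm:converse}: Technical Overview}

We build a prefix code greedily, as in the proof of Kraft's theorem. A type receives codewords of half its size, and each codeword is completed by a clique from Theorem~\ref{thm:main}. The point to check is that earlier codewords never occupy much of the $q$-biased measure, for any $q$. A short codeword can be much more likely under $q$ than the datasets that extend it. We charge its probability to those datasets at a different bias $q'$, closer to their own proportion of positive examples. For each $q$, only $O(\log m)$ values of $q'$ are needed.

\section{Preliminaries}\label{sec:prelim}

\subsection{Datasets and the Contradiction Graph}

The vertices of $G_m(\cH)$ are the sequences of $m$ labeled examples that are consistent with some concept in $\cH\subseteq\{0,1\}^\X$. Two vertices are adjacent if they contradict each other. A \emph{fractional clique} is a nonnegative weighting of the vertices that gives every independent set weight at most~$1$, and $\omega_m^\star$ is the supremum of the total weights of fractional cliques. A set of vertices is independent exactly when a single function $h:\X\to\{0,1\}$ is consistent with all of its members.

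In our constructions a dataset is an unordered set of labeled examples with distinct points. Ordering each member of a clique arbitrarily preserves all contradictions.

\begin{proof}[Proof of Lemma~\ref{l:tuza}]
Label the points independently according to $q$. The events that this labeling is consistent with $S$, for $S\in\mathcal C$, are pairwise disjoint, and their probabilities are the terms of the sum. For the last assertion take $q_i=a_i/m$.
\end{proof}

\subsection{Probability}

We use Bernstein's inequality: a binomial random variable $Z$ with variance at most $v$ satisfies
\begin{equation}\label{eq:bernstein}
\Pr\bigl[|Z-\mathbb E Z|>w\bigr]\le 2\exp\Bigl(-\frac{w^2}{2v+2w/3}\Bigr).
\end{equation}
The next two estimates are standard. Proofs are included in Appendix~\ref{app:proofs}.

\begin{lemma}[Multinomial probabilities]\label{l:atoms}
Let $1\le a_1\le\dots\le a_k$ have sum $m$, and let $p_i=a_i/m$. If $s\ge1$ points are labeled independently according to $p$, then every type has probability at most
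\[
\frac{3\sqrt k}{\prod_{i<k}\max\{1,\sqrt{sp_i}\}} .
\]
For $s=m$, the type $\ba$ has probability $M(\ba)/U(\ba)\ge 3^{-k}/\sqrt{a_1\cdots a_{k-1}}$.
\end{lemma}

\begin{lemma}[Changing the bias]\label{l:bias}
Let $\alpha,\beta\ge0$ be reals with $s=\alpha+\beta>0$, and let $p\in(0,1)$. For every $q\in[0,1]$,
\[
q^\alpha(1-q)^\beta\le p^\alpha(1-p)^\beta\cdot\exp\Bigl(\frac{(\alpha-ps)^2}{sp(1-p)}\Bigr).
\]
\end{lemma}

\section{Coloring a Sliding Puzzle}\label{sec:puzzle}

Let $\Sigma$ be a linearly ordered alphabet. An \emph{$(n,D)$-board} is a word in $(\Sigma\cup\{\star\})^n$ in which the blank $\star$ occurs exactly once and every letter of $\Sigma$ occurs at most $D$ times. A \emph{move} exchanges the blank with the letter at any other position.

\begin{lemma}[Puzzle coloring]\label{l:puzzle}
Let $n,D,t$ be positive integers with $n\le 2^t$. The $(n,D)$-boards can be colored with $2(D^2t+1)$ colors so that every move changes the color.
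\end{lemma}

The color has two components. The first is the parity invariant. The second uses the sequences of binary levels familiar from the stepping-up lemma~\cite{EHR}, and colors them as one does for single-deletion codes~\cite{Lev}.

\begin{proof}
Index the positions by $0,\dots,n-1$. Suppose the board $u$ has its blank at position $\ell$ and the letter $c$ at position $\ell'$, and let $u'$ be the result of exchanging them. We define two colorings, one for each of the following cases, and color a board by the pair.

\paragraph{Case 1: no copy of $c$ lies strictly between $\ell$ and $\ell'$.}
An inversion is a pair of nonblank positions $i<j$ with $u_i>u_j$. Let $\chi_1(u)$ be the number of inversions plus the position of the blank, modulo $2$. Each of the $|\ell-\ell'|-1$ intermediate letters differs from $c$, so it changes the number of inversions by $\pm1$ during the move. The other letters contribute no change, and the blank travels a distance of $|\ell-\ell'|$. The total change is odd, so $\chi_1(u)\ne\chi_1(u')$.

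\paragraph{Case 2: some copy of $c$ lies strictly between $\ell$ and $\ell'$.}
For positions $x<y$, let $\lambda(x,y)\in\{1,\dots,t\}$ be the index of the most significant binary digit in which they differ. For $x<y<z$,
\begin{equation}\label{eq:levels}
\lambda(x,y)\ne\lambda(y,z)\qquad\text{and}\qquad\lambda(x,z)=\max\{\lambda(x,y),\lambda(y,z)\}.
\end{equation}
Indeed, $y$ has digit $1$ at index $\lambda(x,y)$ and digit $0$ at index $\lambda(y,z)$. This gives the first relation, and the second follows from it.

The \emph{shape} of a nonempty set of positions $x_1<\dots<x_r$ is the sequence
\[
\bigl(\lambda(x_1,x_2),\dots,\lambda(x_{r-1},x_r)\bigr).
\]
Form a graph on the sequences over $\{1,\dots,t\}$ of length at most $D-1$. Join two distinct sequences if one arises from the other by an insertion followed by a deletion. There are at most $Dt$ insertions and then at most $D$ deletions, so all degrees are at most $D^2t$. Fix a proper coloring $\varphi$ of this graph by residues modulo $D^2t+1$, and define
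\[
\chi_2(u)=\sum_{\text{letters $c'$ occurring in $u$}}\varphi\bigl(\text{shape of the set of positions of $c'$}\bigr)\pmod{D^2t+1}.
\]

The move affects only the summand of $c$. Let $x_1<\dots<x_{r+1}$ list the positions of $c$ in $u$ together with $\ell$, so that $r\le D$, and put $\lambda_i=\lambda(x_i,x_{i+1})$. Write $\{\ell,\ell'\}=\{x_i,x_j\}$ with $i<j$. In the present case $j\ge i+2$. The two boards have $c$ on this list with $x_i$ removed and with $x_j$ removed, in some order.

By~\eqref{eq:levels}, removing $x_i$ deletes from $(\lambda_1,\dots,\lambda_r)$ a single entry $\lambda_\alpha$ with $\alpha\in\{i-1,i\}$. Likewise, removing $x_j$ deletes a single entry $\lambda_\beta$ with $\beta\in\{j-1,j\}$. Thus $\alpha<\beta$. At coordinate $\alpha$ the first shape has the entry $\lambda_{\alpha+1}$ and the second has $\lambda_\alpha$, and these differ by~\eqref{eq:levels}. The two shapes are therefore distinct and adjacent, so $\chi_2(u)\ne\chi_2(u')$.
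\end{proof}

\section{Cliques of a Given Type}\label{sec:construction}

In this section we prove Theorem~\ref{thm:main}. Fix $\ba$, and put $p_i=a_i/m$ and $\Pi=\sqrt{a_1\cdots a_{k-1}}$. By Lemma~\ref{l:atoms},
\begin{equation}\label{eq:UM}
U(\ba)\le 3^k\,\Pi\, M(\ba).
\end{equation}

\paragraph{Scales.}
Let $t_1\ge\max\{6,2k\}$ be a sufficiently large integer depending only on $k$, and define
\[
t_{j+1}=t_j+\lfloor t_j/k\rfloor .
\]
If $\sqrt{a_{k-1}}\le2^{t_1}$, then $\Pi$ is bounded in terms of $k$, and the clique of size $M(\ba)$ on $m$ points suffices by~\eqref{eq:UM}. Otherwise, let $J\ge1$ be the largest index with $2^{t_J}<\sqrt{a_{k-1}}$, and put $t=t_{J+1}$. The ratios $t_{j+1}/t_j$ lie between $1+\frac1{2k}$ and $\frac32$. Hence
\begin{equation}\label{eq:Jt}
J\le t,\qquad J=O(k\log t),\qquad t\le\log a_{k-1}.
\end{equation}
For $i<k$ and $j\le J+1$ define
\[
\sigma_{i,j}=\max\{1,\,2^{-t_j}\sqrt{a_i}\},\qquad \Pi_j=\prod_{i<k}\sigma_{i,j}.
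\]
These numbers are nonincreasing in $j$, and $\Pi_{J+1}=1$. For $j\le J$ put
\[
n_j=\lceil \Pi_j/\Pi_{j+1}\rceil,\qquad s_j=\lceil 4^{-t_j}m\rceil .
\]
Since $1\le\Pi_j/\Pi_{j+1}\le2^{(k-1)(t_{j+1}-t_j)}\le 2^{t_j}$, we have
\begin{equation}\label{eq:n}
n_j\le2^{t_j},\qquad n_j\le \frac{2\Pi_j}{\Pi_{j+1}},\qquad \prod_{j\le J}n_j\ge\Pi_1\ge2^{-kt_1}\Pi .
\end{equation}
Also $4^{t_j}<m$, so $s_j\le2\cdot4^{-t_j}m$. Consequently, for $i<k$,
\begin{equation}\label{eq:s}
\max\{1,\sqrt{s_jp_i}\}\ge\sigma_{i,j},\qquad s_jp_i\le2\sigma_{i,j}^2,\qquad \sum_{j\le J}n_js_j\le 2m\sum_{j\le J}2^{-t_j}\le \frac m2 .
\end{equation}

\paragraph{The domain.}
The domain is the disjoint union of $J$ \emph{regions} and a \emph{core}. Region $j$ consists of $n_j$ disjoint blocks of $s_j$ points each. The core has $m-\sum_j(n_j-1)s_j$ points, which is at least $m/2$. In total there are $m+\sum_js_j\le 2m$ points.

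A \emph{window} is obtained from the domain by removing one block, the \emph{hole}, from each region. Every window has exactly $m$ points. A \emph{candidate} is a labeling of type $\ba$ of a window, so there are $M(\ba)\prod_jn_j$ candidates. The \emph{count vector} of a block in a candidate is $x=(x_1,\dots,x_{k-1})$, where $x_i$ is the number of its points with label $i$.

\paragraph{Boards.}
Put $L_{i,j}=10t^2\sigma_{i,j+1}$. For a candidate $S$, a region $j$, and a shift $\theta\in\{0,\frac12\}^{k-1}$, define a word $u_{j,\theta}(S)$ of length $n_j$ as follows. It has a blank at the hole. At a block with count vector $x$ it has the letter
\[
\bigl(\lfloor x_i/L_{i,j}+\theta_i\rfloor\bigr)_{i<k}\in\mathbb Z^{k-1}.
\]
We order these letters lexicographically. Set
\[
B=6\sqrt k\,(11t^2)^{k-1},\qquad D=\lceil6B\rceil .
\]
Call a candidate $S$ \emph{typical} if the following hold for every region $j$.
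\begin{enumerate}
\item[(T1)] Every block of region $j$ other than the hole satisfies $|x_i-s_jp_i|\le2t\sigma_{i,j}$ for all $i<k$.
\item[(T2)] For every shift $\theta$, the word $u_{j,\theta}(S)$ is an $(n_j,D)$-board.
\end{enumerate}

\begin{lemma}\label{l:typical}
If $t_1$ is large enough in terms of $k$, then at least half of the candidates are typical.
\end{lemma}

\begin{proof}
Fix a window and label its points independently according to $p$. Conditions (T1) and (T2) make sense for any labeling of the window. Let $F$ be the event that one of them fails.

By~\eqref{eq:bernstein} and~\eqref{eq:s}, a given block and label violate (T1) with probability at most
\[
2\exp\Bigl(-\frac{4t^2\sigma_{i,j}^2}{4\sigma_{i,j}^2+4t\sigma_{i,j}/3}\Bigr)\le2e^{-2t},
\]
because $\sigma_{i,j}\ge1$ and $t\ge6$. There are at most $kt2^t$ choices of a block and a label.

For (T2), fix $j$ and $\theta$. Each letter corresponds to at most
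\[
\prod_{i<k}(L_{i,j}+1)\le(11t^2)^{k-1}\Pi_{j+1}
\]
count vectors. By Lemma~\ref{l:atoms} and~\eqref{eq:s}, each count vector has probability at most $3\sqrt k/\Pi_j$. By~\eqref{eq:n}, each letter therefore has probability at most $B/n_j$. The letters of different blocks are independent. So the probability that some $D+1$ blocks share a letter is at most
\[
\binom{n_j}{D+1}\Bigl(\frac B{n_j}\Bigr)^D\le n_j\frac{B^D}{D!}\le 2^t\Bigl(\frac e6\Bigr)^D\le2^{-t},
\]
where we used $D\ge2t$. Altogether,
\begin{equation}\label{eq:F}
\Pr[F]\le 2kt\,(2/e^2)^t+t\,2^{k-t}.
\end{equation}

Now let $E$ be the event that the labeling has type $\ba$. Conditioned on $E$, it is a uniformly random candidate on this window. The event $F$ depends only on the labels outside the core. Given those labels, $E$ requires the core to have one particular type. Since the core has at least $m/2$ points, Lemma~\ref{l:atoms} yields
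\[
\Pr[E\cap F]\le\frac{3\sqrt k\,2^{k/2}}{\Pi}\Pr[F]\qquad\text{and}\qquad\Pr[E]\ge\frac{3^{-k}}{\Pi}.
\]
Thus $\Pr[F\mid E]\le3^{k+1}2^{k/2}\sqrt k\cdot\Pr[F]$. By~\eqref{eq:F}, this is at most $1/2$ for all $t\ge t_1$, provided $t_1$ is large enough.
\end{proof}

For each region $j$, fix a coloring of the $(n_j,D)$-boards as in Lemma~\ref{l:puzzle}. The \emph{signature} of a typical candidate $S$ is the list of colors of all the boards $u_{j,\theta}(S)$.

\begin{lemma}\label{l:signature}
Any two distinct typical candidates with the same signature contradict each other.
\end{lemma}

\begin{proof}
Let $S\ne S'$ be typical candidates that do not contradict each other. We show that their signatures differ. Distinct labelings of one window contradict each other, so the set $I$ of regions in which $S$ and $S'$ have different holes is nonempty.

For $j\in I$, let $x^{(j)}$ be the count vector in $S$ of the hole of $S'$ in region $j$. Let $y^{(j)}$ be the count vector in $S'$ of the hole of $S$ in that region. The two candidates agree on all their common points and have the same type. Hence
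\begin{equation}\label{eq:conservation}
\sum_{j\in I}\bigl(x^{(j)}-y^{(j)}\bigr)=0 .
\end{equation}
Let $j=\min I$. By~\eqref{eq:conservation} and (T1), for every $i<k$,
\[
\bigl|x^{(j)}_i-y^{(j)}_i\bigr|\le\sum_{j<j'\le J}4t\sigma_{i,j'}\le4t^2\sigma_{i,j+1}<\frac{L_{i,j}}2 .
\]
An interval of length less than $1/2$ cannot contain both an integer and a number in $\frac12+\mathbb Z$. So for each $i$ there is $\theta_i\in\{0,\frac12\}$ with
\[
\lfloor x_i^{(j)}/L_{i,j}+\theta_i\rfloor=\lfloor y_i^{(j)}/L_{i,j}+\theta_i\rfloor .
\]
For this shift $\theta$, the vectors $x^{(j)}$ and $y^{(j)}$ receive the same letter. All other blocks of region $j$ are labeled identically by $S$ and $S'$. Therefore $u_{j,\theta}(S')$ arises from $u_{j,\theta}(S)$ by one move, and by Lemma~\ref{l:puzzle} these boards have different colors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{l:typical}, \eqref{eq:n} and~\eqref{eq:UM}, the number of typical candidates is at least
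\[
\tfrac12M(\ba)\prod_{j\le J}n_j\ge 2^{-kt_1-1}3^{-k}\,U(\ba).
\]
By~\eqref{eq:Jt}, the number of signatures is at most
\[
\bigl(2(D^2t+1)\bigr)^{2^{k-1}J}=2^{O_k((\log t)^2)}=2^{O_k((\log\log a_{k-1})^2)} .
\]
By Lemma~\ref{l:signature}, the typical candidates with the most frequent signature form a clique of the required size.
\end{proof}

\section{Cliques of Mixed Types}\label{sec:converse}

In this section we prove the second item of Theorem~\ref{thm:converse}. Put
\[
K=2^{C_2(\log\log(m+3))^2},\qquad\delta=2^{-C(\log\log(m+3))^2},
\]
where $C$ is a sufficiently large absolute constant. Let $N_{a,b}$ be the multiplicity of the type $(a,b)$ in the given list. We consider only types with $N_{a,b}\ge1$. The assumption is
\begin{equation}\label{eq:assumption}
\sum_{a,b}N_{a,b}\,q^a(1-q)^b\le\delta\qquad\text{for all }q\in[0,1].
\end{equation}
Taking $q=0$ and $q=1$ shows that $a,b\ge1$ for every type. Taking $q=a/(a+b)$ shows that
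\begin{equation}\label{eq:Nab}
N_{a,b}\le\delta\, U(a,b).
\end{equation}

Fix distinct points $z_1,\dots,z_m$, and view a binary string $u$ of length $f\le m$ as a labeling of $z_1,\dots,z_f$. If $u$ has $y$ ones and $y'$ zeros, write $\mu_q(u)=q^y(1-q)^{y'}$. We assign \emph{codewords} to the types so that no codeword is a prefix of another. Datasets that extend different codewords then contradict each other.

\paragraph{Admissible codewords.}
Consider a type $(a,b)$, and write $n=a+b$, $p=a/n$, $v=np(1-p)$ and $U=U(a,b)$. Note that $v\le\min\{a,b\}$.

Call the type \emph{small} if $\min\{a,b\}<100$. Its admissible codewords are the strings with $a$ ones and $b$ zeros. Each of them supplies one dataset, namely itself.

Otherwise call the type \emph{large}. Its admissible codewords are the strings of length $f=\lfloor n/2\rfloor$ whose number $y$ of ones satisfies $|y-pf|\le2\sqrt v$. By Chebyshev's inequality, their total $\mu_p$-measure is at least $3/4$. Since $a,b\ge100$, the numbers $y$ and $y'=f-y$ satisfy
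\begin{equation}\label{eq:quarter}
a/4\le y\le3a/4,\qquad b/4\le y'\le 3b/4 .
\end{equation}
An admissible codeword $u$ supplies the datasets obtained by adjoining to $u$ the members of a maximum clique of type $(a-y,b-y')$, placed on points other than $z_1,\dots,z_m$. These datasets have type $(a,b)$ and form a clique.

\begin{lemma}\label{l:codeword}
Let $u$ be an admissible codeword of a large type $(a,b)$, and let $\Lambda(q)=Uq^a(1-q)^b$.
\begin{enumerate}
\item The codeword $u$ supplies at least $e^{-8}U\mu_p(u)/K$ datasets.
\item For every $q\in[0,1]$ we have $\mu_q(u)\le e^{32}\Lambda(q)^{1/4}\mu_p(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:bias} with $(\alpha,\beta)=(a-y,b-y')$. Here $s\ge n/2$ and $|\alpha-ps|=|y-pf|\le2\sqrt v$. Taking $q=\alpha/s$ gives
\[
\frac1{U(\alpha,\beta)}\le e^8p^\alpha(1-p)^\beta=\frac{e^8}{U\mu_p(u)} .
\]
The first item now follows from Theorem~\ref{thm:main}.

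For the second item, apply Lemma~\ref{l:bias} with $(\alpha,\beta)=(y-a/4,\,y'-b/4)$, which is nonnegative by~\eqref{eq:quarter}. Now $s=f-n/4\ge n/8$ and $\alpha-ps=y-pf$. Hence
\[
\mu_q(u)=\bigl(q^a(1-q)^b\bigr)^{1/4}q^\alpha(1-q)^\beta\le e^{32}\bigl(q^a(1-q)^b\bigr)^{1/4}p^\alpha(1-p)^\beta=e^{32}\Lambda(q)^{1/4}\mu_p(u).\qedhere
\]
\end{proof}

\paragraph{The greedy procedure.}
Process the types in nondecreasing order of codeword length. A string is \emph{available} if no previously chosen codeword is a prefix of it or equal to it. For the current type $(a,b)$, choose available admissible codewords one at a time. Stop as soon as they supply at least $N_{a,b}$ datasets, and discard any surplus. The next lemma is what keeps this procedure from getting stuck.

\begin{lemma}\label{l:budget}
After any number of types have been completed, the chosen codewords satisfy $\sum_u\mu_q(u)\le1/200$ for every $q\in(0,1)$.
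\end{lemma}

\begin{proof}
Fix $q$. We split the codewords into three groups.

\emph{Codewords of small types.} By~\eqref{eq:assumption}, they contribute at most $\delta$.

\emph{The last codeword of each large type.} By~\eqref{eq:quarter} and~\eqref{eq:assumption}, the last codeword $u$ of type $(a,b)$ satisfies
\[
\mu_q(u)\le\bigl(q^a(1-q)^b\bigr)^{1/4}\le\delta^{1/8}q^{a/8}(1-q)^{b/8}.
\]
Since $1-q^{1/8}\ge(1-q)/8$, we have $\sum_{a\ge8}q^{a/8}\le8q/(1-q)$. Symmetrically, $\sum_{b\ge8}(1-q)^{b/8}\le8(1-q)/q$. So this group contributes at most $64\delta^{1/8}$.

\emph{The other codewords of large types.} Those of type $(a,b)$ supply fewer than $N_{a,b}$ datasets. By the two items of Lemma~\ref{l:codeword}, their total $\mu_q$-measure is at most
\begin{equation}\label{eq:others}
e^{40}K\,N_{a,b}\,\Lambda(q)^{1/4}/U .
\end{equation}
Define a set $Q\subseteq[0,1]$, depending only on $q$ and $m$. It contains those numbers $q\pm(3/4)^h$ that lie in $[0,1]$, for integers $0\le h\le\lceil2\log_{4/3}m\rceil$. It also contains all fractions in $[0,1]$ with denominator at most $m$ whose distance from $q$ is less than $m^{-2}$. There are at most two such fractions, so $|Q|=O(\log(m+3))$.

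For $p=a/(a+b)$, some $q'\in Q$ has the form $q'=\eta q+(1-\eta)p$ with $0\le\eta\le1/4$. Indeed, if $|p-q|<m^{-2}$, take $q'=p$. Otherwise, move from $q$ towards $p$ by the largest power of $3/4$ that does not exceed $|p-q|$. The function $\Lambda$ is log-concave and has maximum $\Lambda(p)=1$. Therefore
\[
\Lambda(q')\ge\Lambda(q)^\eta\ge\Lambda(q)^{1/4}.
\]
It follows that~\eqref{eq:others} is at most $e^{40}K\sum_{r\in Q}N_{a,b}\,r^a(1-r)^b$. Summing over the types and using~\eqref{eq:assumption}, the third group contributes at most $e^{40}K|Q|\delta$.

The total is at most $\delta+64\delta^{1/8}+e^{40}K|Q|\delta$. This is at most $1/200$ for all $m\ge1$ when $C$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Consider the moment at which the procedure reaches the type $(a,b)$. The earlier codewords are no longer than those of this type. By Lemma~\ref{l:budget} with $q=p$, the unavailable strings of the current length have total $\mu_p$-measure at most $1/200$.

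If the type is small, then by Lemma~\ref{l:atoms} it has at least $U/90$ admissible codewords, each of measure $1/U$. At least $U/90-U/200\ge U/200$ of them are available.

If the type is large, then its available admissible codewords have measure at least $1/2$. By Lemma~\ref{l:codeword}, together they supply at least $e^{-8}U/(2K)$ datasets.

For $C$ large enough, the supply in either case is at least $\delta U$, and hence at least $N_{a,b}$ by~\eqref{eq:Nab}. So every type is completed. Datasets from different codewords contradict each other on $z_1,\dots,z_m$, and datasets from the same codeword contradict each other on the adjoined points.
\end{proof}

\section{Future Work and Open Questions}\label{sec:future}

\paragraph{The Remaining Factor.}
Theorem~\ref{thm:main} shows that $g(a,a)/4^a$ cannot decay polynomially. It leaves the following question of~\cite{KNPV} open.
\begin{question}
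Does $g(a,a)/4^a$ tend to zero?
\end{question}
Our construction has about $\log\log a$ regions. Even a constant loss per region would therefore leave a polylogarithmic gap.

\paragraph{Many Labels.}
When the number of labels grows with the size of the datasets, the gap between $M$ and $U$ can be exponential. For $n$ distinct labels it is $n^n/n!=e^{n-o(n)}$.
\begin{question}
Is there a constant $c>1$ such that $g(1,\dots,1)\ge c^n\,n!$ for all large $n$?
\end{question}

\paragraph{Clique Dimension and Littlestone Dimension.}
The clique dimension $\CD(\cH)$ is the largest $m$ with $\omega_m=2^m$. It lies between the Littlestone dimension $\LD(\cH)$ and $O(\LD(\cH)\log\LD(\cH))$, and it is asked in~\cite{AMSY} whether $\CD(\cH)=\Theta(\LD(\cH))$. Our cliques live on at most $2m$ points. By the Sauer--Shelah--Perles lemma, a realizable clique of size $2^m$ on so few points forces VC dimension $\Omega(m)$. A negative answer would thus require cliques spread over a much larger domain. It would be interesting to know whether the conservation law~\eqref{eq:conservation} has a useful analogue in that setting.

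\appendix

\section{Additional Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{l:atoms} [Multinomial probabilities]}

Let $P_\lambda(x)=e^{-\lambda}\lambda^x/x!$. By Fourier inversion and the inequality $1-\cos\xi\ge2\xi^2/\pi^2$ on $[-\pi,\pi]$,
\[
P_\lambda(x)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\lambda(1-\cos\xi)}\,d\xi\le\min\{1,\lambda^{-1/2}\}.
\]
Stirling's bounds give $P_n(n)\ge1/(3\sqrt n)$ for every integer $n\ge1$. The probability of a type $(x_1,\dots,x_k)$ of size $s$ equals
\[
\frac{\prod_{i\le k}P_{sp_i}(x_i)}{P_s(s)} .
\]
Since $p_k\ge1/k$, the factor $P_{sp_k}(x_k)/P_s(s)$ is at most $3\sqrt k$. This gives the upper bound. For $s=m$ and $x=\ba$, the probability is $M(\ba)\prod_ip_i^{a_i}=M(\ba)/U(\ba)$. The same formula bounds it from below by
\[
\frac{3^{-k}\sqrt m}{\sqrt{a_1\cdots a_k}}\ge\frac{3^{-k}}{\sqrt{a_1\cdots a_{k-1}}}. \tag*{\qedsymbol}
\]

\subsection{Proof of Lemma~\ref{l:bias} [Changing the bias]}

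The left side is largest at $q=\alpha/s$. Using $\ln x\le x-1$, the natural logarithm of its ratio to $p^\alpha(1-p)^\beta$ is at most
\[
\alpha\Bigl(\frac{\alpha}{sp}-1\Bigr)+\beta\Bigl(\frac{\beta}{s(1-p)}-1\Bigr)=\frac{(\alpha-ps)^2}{sp(1-p)} . \tag*{\qedsymbol}
\]

\subsection{Proof of Corollary~\ref{cor:sparse} [Sparse concepts]}

Write $U=U(d,m-d)$ and $p=d/m\le1/2$. Let $h$ label each point positively with probability $p$, independently. A vertex of $G_m(\cH_d)$ has some number $j\le d$ of distinct positive points and at most $m-j$ distinct negative points. So $h$ is consistent with it with probability at least
\[
p^j(1-p)^{m-j}\ge p^d(1-p)^{m-d}=1/U.
\]
The vertices consistent with $h$ have weight at most $1$ in every fractional clique. Taking expectations gives $\omega_m^\star\le U$.

For the reverse inequality, fix $n\ge m$ points. Draw a uniformly random sequence of $m$ distinct points among them, and label the first $d$ positively and the rest negatively. Put $c_n=\prod_{i<m}(1-i/n)$. A function that is positive on a fraction $q$ of the $n$ points is consistent with this dataset with probability at most $q^d(1-q)^{m-d}/c_n\le1/(c_nU)$. Scaling the distribution by $c_nU$ therefore gives a fractional clique. Letting $n\to\infty$ shows that $\omega_m^\star\ge U$.

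Every dataset with $d$ positive and $m-d$ negative points is realizable, so $\omega_m\ge g(d,m-d)$ and Theorem~\ref{thm:main} applies. Finally, for $m\ge3d$ we have $\binom md\le\binom m{\le d}\le2\binom md$, and $U=\Theta(\sqrt d)\binom md$ by Lemma~\ref{l:atoms}. This gives the last assertion. \qed

\subsection{Proof of Corollary~\ref{cor:perm} [Graph-different permutations]}

Fix $k$, and divide the $n$ labels into $k$ groups whose sizes $a_1\le\dots\le a_k$ differ by at most one. Take a maximum clique of type $\ba$. In each of its members, replace the $a_i$ occurrences of label $i$ by the labels of group $i$, in all $\prod_ia_i!$ possible ways.

Two refinements of one dataset are distinct labelings of the same points. Refinements of different datasets inherit the contradiction between those datasets. So the refinements form a clique of type $(1,\dots,1)$. By Theorem~\ref{thm:main} and Lemma~\ref{l:atoms},
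\[
\frac{g(1,\dots,1)}{n!}\ge\frac{g(\ba)}{M(\ba)}\ge n^{(k-1)/2-o(1)} .
\]
Since $k$ was arbitrary, the corollary follows. \qed

\end{document}
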